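# A factor-two description of the polytope for fixed charges on nested sets of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Souli introduced a polytope for mixed 0-1 programmes with fixed charges on sets of variables, and showed that optimising over it is $\mathcal{NP}$-hard even when the sets are nested. We give one explicit family of valid inequalities that describes the nested polytope to within a factor of two: any point satisfying them enters the polytope when its set-up variables are doubled and capped at one, with its continuous variables left unchanged. The factor is independent of the capacities and of the depth of nesting, and it is tight for this family. Using general cutting planes, the factor in the nested case can be reduced to $1+\epsilon$, in time polynomial in the input size and $1/\epsilon$. Without nesting, no constant factor is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$.

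## 1. Introduction

Fixed charges are a common cause of weak relaxations in mixed-integer linear programming. The standard remedy is to add cutting planes, such as the *flow cover* inequalities [17]. Many families of cutting planes are known, but for few of them can one say how much of the convex hull they capture.

Letchford and Souli [13] considered charges attached to *sets* of variables. One is given continuous variables $x_j$ ($j\in N$) and non-empty sets $S_i\subseteq N$ ($i\in M$) that cover $N$. Each set has a positive integer capacity $u_i$, and must be opened, at a charge, before any of its variables can be used. The feasible set is

$$F=\Big\{(x,y)\in\mathbb R_+^N\times\{0,1\}^M:\ \sum_{j\in S_i}x_j\le u_iy_i\ \ (i\in M)\Big\},\tag{1}$$

and $P$ denotes its convex hull. The sets are *nested* if any two of them are disjoint or comparable by inclusion. This happens, for instance, when products are grouped by machine, machines by line, and lines by plant.

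For the nested case, Letchford and Souli derived lifted inequalities. They also proved that optimisation over $P$ is $\mathcal{NP}$-hard, which makes a tractable complete description unlikely. We ask how close to $P$ one can get.

To measure this, let $B=\mathbb R_+^N\times[0,1]^M$ and, for $\alpha\ge1$, define

$$P_\alpha=\big\{(x,y)\in B:\ (x,\min\{1,\alpha y\})\in P\big\},$$

where the minimum is componentwise. A relaxation lying between $P$ and $P_\alpha$ underestimates the convex envelope of the fixed charges by a factor of at most $\alpha$. This holds at every $x$ and for all non-negative charges. By *$\alpha$-separation* we mean the following task: given a rational point of $B$, either find a valid inequality for $P$ that it violates, or report correctly that it lies in $P_\alpha$.

Our results are as follows.

* In the nested case, an explicit, exponentially large family of *tree pack* inequalities defines a relaxation $R$ with $P\subseteq R\subseteq P_2$. The factor two is tight for $R$, and 2-separation with these inequalities takes polynomial time (Theorem 1).
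* In the nested case, $(1+\epsilon)$-separation, with general valid inequalities, takes time polynomial in the input size and $1/\epsilon$ (Theorem 2).
* In the general case, $\alpha$-separation is $\mathcal{NP}$-hard for every constant $\alpha$, even if each variable lies in only two sets (Proposition 3).

The first result extends the factor-two guarantees for the minimum knapsack, single-demand facility location and single-item lot-sizing problems [4,5] to arbitrary trees, with capacities and charges at every level.

Section 2 reviews the literature, Section 3 treats the nested case, and Section 4 the general case. Throughout, $n=|N|$, $m=|M|$ and $x(T)=\sum_{j\in T}x_j$.

## 2. Literature review

We recall known inequalities in Section 2.1 and known guarantees in Section 2.2.

### 2.1. Valid inequalities

Flow cover inequalities are due to Padberg et al. [17]. The complementary *flow pack* inequalities were studied by Stallaert [19] and Atamtürk [1]. Wolsey [20] derived *submodular* inequalities for fixed-charge networks, whose coefficients are marginal values of a maximum flow function. Atamtürk et al. [2] made these explicit on paths, obtaining the *path cover* and *path pack* inequalities. Atamtürk and Zhang [3] studied lifting for a flow set with a partial order on its arcs.

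Let $\phi(T)$ be the maximum of $x(T)$ over $P$. The lifted inequalities of [13] have the form

$$x(T)\le\phi(T)-\sum_{i\in M}\beta_i(1-y_i),\qquad\beta\ge0.\tag{2}$$

We will see that all valid inequalities of this form, taken together, give no constant factor.

### 2.2. Worst-case guarantees

Measuring a relaxation by the scaling needed to move it into the convex hull is in the spirit of Goemans [7]. Carr et al. [5] showed that knapsack cover inequalities reduce the integrality gap of the minimum knapsack problem to two. Carnes and Shmoys [4] gave primal-dual algorithms with factor two for that problem, for single-demand facility location and for single-item capacitated lot-sizing. Constant factors for multi-item lot-sizing, a different structure, appear in [14,15].

The general LP-based guarantees that we know for hierarchies of charges grow with the instance. The network design bound in [5] depends on the number of edges in a largest minimal cut. The bound of McCormick et al. [16] for precedence-constrained covering is the width of the partial order. For our trees, both can be of order $n$.

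Fully polynomial approximation schemes are known for the tree knapsack problem [12], capacitated lot-sizing [10] and monotone dynamic programmes [9]. Their error is relative to the whole objective value. For separation we need the error to be relative to the fixed charges alone. Guarantees that scale only one part of an objective are familiar from facility location [11].

## 3. The nested case

Section 3.1 fixes notation, and Section 3.2 links approximation with separation. The inequalities appear in Section 3.3. Section 3.4 contains the key lemma, from which Section 3.5 derives the factor two. Section 3.6 gives the approximation scheme.

### 3.1. Notation and terminology

As in [13], we assume that some set $S_r$ equals $N$. Otherwise $P$ is a Cartesian product, and the factors can be treated separately.

We regard $M$ and $N$ as disjoint, and arrange $V=M\cup N$ in a tree with root $r$. The leaves are the variables, and $S_i$ is the set of leaves below $i$. Equal sets are allowed, and are placed one below another. We put $S_j=\{j\}$ for $j\in N$.

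For a node $v$, let $\chi(v)$ be its set of children and $A(v)$ its set of proper ancestors. Let $V_v$ consist of $v$ and its descendants. A *path from $v$* is either the empty set or a set $\{i_1,\dots,i_l\}\subseteq M$ in which $i_1=v$ and each further node is a child of the previous one.

A *flow at $v$* is a vector $x\in[0,u_r]^{S_v}$ with $x(S_i)\le u_i$ for all $i\in M\cap V_v$. The sets that it uses form

$$Y(x)=\{i\in M\cap V_v:\ x(S_i)>0\}.$$

Within $B$, the polytope $P$ is closed under decreasing $x$ and increasing $y$. Hence a point $(x,y)\in B$ lies in $P_\alpha$ if and only if some $(x',y')\in P$ has $x'\ge x$ and $y'\le\alpha y$. In particular, $P_\alpha$ is convex.

### 3.2. Complexity

Let $p\ge0$ be a vector of unit profits and $d\ge0$ a vector of charges. A small change to the reduction in [13] shows that the net profit cannot be approximated within any ratio, unless $\mathcal P=\mathcal{NP}$.

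**Proposition 1.** *In the nested case, it is $\mathcal{NP}$-hard to decide whether $p\cdot x-d\cdot y$ is positive somewhere on $P$.*

**Proof.** Take a SUBSET SUM instance with positive integers $a_1,\dots,a_n$ and target $b$. Give each variable profit 2. Give each singleton $\{j\}$ capacity $a_j$ and charge $a_j$, and give $N$ capacity $b$ and charge $b-\frac12$. An open singleton contributes $2x_j-a_j\le x_j$, with equality exactly when $x_j=a_j$. Some optimal $x$ is integral. So the optimum is positive if and only if these contributions can total $b$, that is, if and only if some subset sums to $b$. □

We therefore place the error on the charges. An *$\alpha$-certificate* for $(p,d)$ consists of a point $(\bar x,\bar y)\in F$ with $2\bar x$ integral, and a list of valid inequalities for $P$ which, together with non-negativity, imply

$$p\cdot x-\alpha\,d\cdot y\ \le\ p\cdot\bar x-d\cdot\bar y.\tag{3}$$

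The next lemma is a standard use of the ellipsoid method [8], along the lines of Carr and Vempala [6].

**Lemma 1.** *Let $\alpha\ge1$ be rational, and suppose that a routine returns an $\alpha$-certificate for any rational $p,d\ge0$. Then $\alpha$-separation can be performed with polynomially many calls to the routine and polynomial further work. Any inequality returned belongs to one of the routine's lists.*

**Proof.** Let $(x^*,y^*)$ be the given point, and let $G$ be the finite set of points of $F$ with $2x$ integral. Apply the ellipsoid method to the following system in $(p,d,\theta)$:

$$p,d\ge0,\qquad p\cdot x^*-\alpha\,d\cdot y^*\ge\theta+1,\qquad p\cdot x-d\cdot y\le\theta\quad((x,y)\in G).$$

When a query satisfies the first two conditions, call the routine. If $(x^*,y^*)$ violates a listed inequality, return that inequality and stop. Otherwise (3) shows that the query violates the constraint for $(\bar x,\bar y)$.

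If we never stop, then every query is rejected. The method then proves the system infeasible using only the polynomially many returned points, which form a set $G'\subseteq G$. It follows that $\operatorname{conv}G'$ meets $\{(x,y):x\ge x^*,\ y\le\alpha y^*\}$, since a strictly separating hyperplane would, after scaling, solve the system restricted to $G'$. Thus $(x^*,y^*)\in P_\alpha$. □

### 3.3. The new inequalities

Let $W\subseteq V$. We think of the variables in $W$ as available and the sets in $W$ as open. For $j\in N$, let $f_j(W)$ be $u_r$ if $j\in W$, and 0 otherwise. For $i\in M$, let

$$s_i(W)=\sum_{k\in\chi(i)}f_k(W),\qquad f_i(W)=\begin{cases}\min\{u_i,s_i(W)\}&\text{if }i\in W,\\0&\text{otherwise.}\end{cases}\tag{4}$$

Each $f_v$ is integral and non-decreasing, and depends only on $W\cap V_v$. We write $f$ for $f_r$. It is the maximum flow from the root to the leaves through the nodes of $W$.

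For $i\in M$, define

$$\gamma_i(W)=f\big(W\cup A(i)\cup\{i\}\big)-f\big(W\cup A(i)\big)\ \ge0.$$

This is the gain from opening $i$ *once all of its ancestors have been opened*. The *tree pack inequality* for $W$ is

$$x(W\cap N)\ \le\ f(W)+\sum_{i\in M}\gamma_i(W)\,y_i.\tag{5}$$

We let $R$ be the set of points of $B$ that satisfy (5) for all $W\subseteq V$.

To compute the coefficients, put $\kappa_r(W)=\infty$ and, for $k\in\chi(i)$,

$$\kappa_k(W)=\max\Big\{0,\ \min\{\kappa_i(W),u_i\}-\sum_{k'\in\chi(i)\setminus\{k\}}f_{k'}(W)\Big\}.$$

**Lemma 2.** *Let $W\subseteq V$ and $i\in M$.*

*(a) If $i\in W$, then $\gamma_i(W)=0$. Otherwise, $\gamma_i(W)=\min\{u_i,s_i(W),\kappa_i(W)\}$.*

*(b) If $W'\supseteq W$ and $W'\cap V_i=W\cap V_i$, then $\gamma_i(W')\le\gamma_i(W)$.*

*(c) If $\pi$ is a path from a node $v$, then $\sum_{k\in\pi}\gamma_k(W)\le f_v(W\cup\pi)-f_v(W)$.*

**Proof.** Evaluate (4) on $W\cup A(v)$, but replace the value at $v$ by a parameter $\xi\ge0$. We claim that the value at the root is $\min\{\xi,\kappa_v(W)\}$ plus a term independent of $\xi$. This is clear for $v=r$. Suppose it holds for a node $i$. Let $k\in\chi(i)$, and let $b$ be the total value of the other children of $i$. The value at $i$ is then $\min\{u_i,b+\xi\}$, and

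$$\min\{\kappa_i,u_i,b+\xi\}=\min\{\kappa_i,u_i,b\}+\min\{\xi,\kappa_k\}.$$

So the claim holds for $k$.

In (a), the case $i\in W$ is immediate. For $i\notin W$, compare $\xi=\min\{u_i,s_i(W)\}$ with $\xi=0$. Part (b) follows from (a), because $s_i(W')=s_i(W)$ and $\kappa_i$ is non-increasing in $W$. The sum in (c) telescopes to $f(W\cup A(v)\cup\pi)-f(W\cup A(v))$. By the claim, this equals

$$\min\{f_v(W\cup\pi),\kappa_v(W)\}-\min\{f_v(W),\kappa_v(W)\},$$

which is at most $f_v(W\cup\pi)-f_v(W)$. □

By part (a), one pass up the tree and one pass down yield all coefficients of (5) in $O(m+n)$ time.

**Proposition 2.** *In the nested case, the tree pack inequalities are valid for $P$.*

**Proof.** Let $(x,y)\in F$ and $Y=Y(x)$. The set $Y$ contains the ancestors of each of its members, and $y_i=1$ for $i\in Y$. Induction up the tree gives $x(S_v\cap W)\le f_v(W\cup Y)$ for every $v$. In particular, $x(W\cap N)\le f(W\cup Y)$.

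Now add the members of $Y$ to $W$ one at a time, in order of non-decreasing depth. Just before $i$ is added, the current set $W'$ contains $A(i)$ and agrees with $W$ on $V_i$. So $f$ increases by $\gamma_i(W')$, which is at most $\gamma_i(W)$ by Lemma 2(b). Hence $f(W\cup Y)\le f(W)+\sum_{i\in Y}\gamma_i(W)$. □

Taking $W=V_i\setminus\{i\}$ gives an inequality that implies $x(S_i)\le u_iy_i$. If only singleton sets lie outside $W$, then (5) is implied by one of Wolsey's submodular inequalities [20]. In general, however, $f$ is not submodular, since a set and its ancestors are complements. Including $A(i)$ in the definition of $\gamma_i$ overcomes this, and lets one inequality involve several levels of the tree.

**Example 1.** We use the data of Example 2 in [13]. The sets $S_1,S_2,S_3$ are singletons of capacity 4, $S_4=\{1,2\}$ has capacity 7, and $S_5=\{1,2,3\}$ has capacity 10. Let $W$ consist of the three variables and the sets $S_1$ and $S_3$. Then $f(W)=0$. Opening $S_5$, $S_4$ and $S_2$ in turn raises the flow to 4, 8 and 10. The inequality is therefore

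$$x_1+x_2+x_3\le2y_2+4y_4+4y_5.\qquad\square$$

**Example 2.** Take three singletons with capacities $q-1$, $q$ and $q$, inside a root of capacity $q\ge3$. Consider the point with $x=(q-2,1,1)$, $y_1=y_r=1$ and $y_2=y_3=1/q$. It lies in the continuous relaxation of (1).

Any valid inequality (2) has $\beta_j\le\phi(T)-\phi(T\setminus\{j\})$ for each singleton $\{j\}$. If $T$ contains both or neither of 2 and 3, then $\beta_2=\beta_3=0$. If $T=\{2\}$, then $\beta_2\le q$ and $\beta_3=0$. If $T=\{1,2\}$, then $\beta_2\le1$ and $\beta_3=0$. In each case the point satisfies (2), and the remaining cases are symmetric.

On the other hand, the family (5) contains the flow pack inequality $x(N)\le q-1+y_2+y_3$. So the point lies outside $P_\alpha$ for all $\alpha<q/2$. □

### 3.4. The key lemma

The next lemma says that, along any chain of sets $W$, a single flow pays for half of the coefficients of all the sets that it uses.

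**Lemma 3.** *Let $\emptyset=W_0\subset W_1\subset\dots\subset W_K\subseteq V$, with $|W_t|=t$. There is a flow $\bar x$ at $r$, with $2\bar x$ integral and $Y(\bar x)\subseteq W_K$, such that*

$$\bar x(W_t\cap N)\ \ge\ f(W_t)+\frac12\sum_{i\in Y(\bar x)}\gamma_i(W_t)\qquad(t=0,\dots,K).\tag{6}$$

*It can be found in $O((m+n)^3)$ arithmetic operations.*

The difficulty is to avoid a loss at each level of the tree. We do so by allowing one path to be opened ahead of its turn, and by strengthening the induction so that a subtree may be asked for less than its maximum flow.

**Proof.** For a node $v$ and $0\le t\le D\le K$, define

$$g_v(t)=f_v(W_t),\qquad h_v(t,D)=\max\{f_v(W_t\cup\pi):\ \pi\subseteq W_D\text{ is a path from }v\}.$$

These functions are integral and non-decreasing in each argument. Moreover, $h_v(t,t)=g_v(t)$ and $h_v(0,D)=0$. For $i\in M\setminus W_D$ we have $h_i(t,D)=0$. For $i\in M\cap W_D$,

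$$h_i(t,D)=\min\Big\{u_i,\ \max_{b\in\chi(i)}\Big[h_b(t,D)+\sum_{k\in\chi(i)\setminus\{b\}}g_k(t)\Big]\Big\}.\tag{7}$$

Call a flow $x$ at $v$ *good at $t$* if

$$x(S_v\cap W_t)\ \ge\ g_v(t)+\frac12\sum_{i\in Y(x)}\gamma_i(W_t).$$

*Claim. Let $v\in V$ and $1\le\tau\le D\le K$. Let $a$ be a multiple of $\frac12$ with*

$$\tfrac12\big(g_v(\tau-1)+h_v(\tau-1,D)\big)\ \le\ a\ \le\ h_v(\tau,D).\tag{8}$$

*Then there are a flow $x$ at $v$, with $2x$ integral, and a path $\pi\subseteq W_D$ from $v$, such that*

*(i) $x(S_v)=x(S_v\cap W_\tau)=a$;*

*(ii) $Y(x)\subseteq W_\tau\cup\pi$;*

*(iii) $x$ is good at every $t<\tau$.*

We prove the claim by induction on the height of $v$. If $a=0$, then $g_v(\tau-1)=0$, and we take $x=0$ and $\pi=\emptyset$. So assume $a>0$, and let $\sigma$ be the least index with $h_v(\sigma,D)\ge a$. Then $1\le\sigma\le\tau$.

*Step 1: it suffices to obtain (i)–(iii) with $\sigma$ in place of $\tau$.* Suppose this has been done. Properties (i) and (ii) carry over to $\tau$. Let $\sigma\le t<\tau$. Since $\gamma_i(W_t)=0$ for $i\in W_\sigma$, Lemma 2(c) gives

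$$\sum_{i\in Y(x)}\gamma_i(W_t)\le\sum_{i\in\pi}\gamma_i(W_t)\le h_v(t,D)-g_v(t).$$

By monotonicity and (8),

$$g_v(t)+\frac12\sum_{i\in Y(x)}\gamma_i(W_t)\le\tfrac12\big(g_v(t)+h_v(t,D)\big)\le a=x(S_v\cap W_t).$$

Thus $x$ is also good at $t$.

*Step 2: leaves.* If $v\in N$, then $v$ enters the chain at index $\sigma$, and $a\le u_r$. Take $x_v=a$ and $\pi=\emptyset$. For $t<\sigma$, both sides of the inequality defining goodness are zero.

*Step 3: dividing $a$ among the children.* Let $v=i\in M$. Since $h_i(\sigma,D)\ge a>0$, we have $i\in W_D$ and $a\le u_i$. Let $b$ attain the maximum in (7) for $t=\sigma$. Put $D_b=D$, and $D_k=\sigma$ for every other child $k$. Define

$$e_k=h_k(\sigma-1,D_k)-g_k(\sigma-1)\ge0,\qquad I_k=\big[\,g_k(\sigma-1)+\tfrac12e_k,\ \ h_k(\sigma,D_k)\,\big].$$

The interval $I_k$ is non-empty, and it is exactly the range (8) for the data $(k,\sigma,D_k)$. By the choice of $b$, the right endpoints sum to at least $a$.

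Now consider the left endpoints. Let $H=\sum_{k\in\chi(i)}g_k(\sigma-1)$. The minimality of $\sigma$ gives $h_i(\sigma-1,D)<a\le u_i$. Using (7) and $D_k\le D$, we obtain

$$H+e_k<a\qquad(k\in\chi(i)).$$

Moreover, at most two of the $e_k$ are positive. Indeed, suppose that $k\ne b$ and that $V_k$ does not contain the single node of $W_\sigma\setminus W_{\sigma-1}$. Then $h_k(\sigma-1,\sigma)=h_k(\sigma-1,\sigma-1)=g_k(\sigma-1)$, so $e_k=0$. The left endpoints therefore sum to

$$H+\frac12\sum_ke_k\ \le\ H+\max_ke_k\ <\ a.$$

All endpoints are multiples of $\frac12$. So we can choose $a_k\in I_k$, each a multiple of $\frac12$, with $\sum_ka_k=a$.

*Step 4: combining the children.* Apply the induction hypothesis to each $(k,\sigma,D_k,a_k)$, obtaining $x^k$ and $\pi_k$. Let $x$ be the concatenation of the $x^k$, and let $\pi=\{i\}\cup\pi_b$. Since $a\le u_i$, the vector $x$ is a flow at $i$, and (i) holds for $\sigma$. Since $\pi_k\subseteq W_\sigma$ for $k\ne b$, so does (ii). For $t<\sigma$, adding the inequalities for the children gives

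$$x(S_i\cap W_t)\ \ge\ s_i(W_t)+\frac12\sum_{l\in Y(x)\setminus\{i\}}\gamma_l(W_t).$$

By (4) and Lemma 2(a), both $g_i(t)$ and $\gamma_i(W_t)$ are at most $s_i(W_t)$, and one of them is zero. Hence $x$ is good at $t$. This proves the claim.

If $K=0$, take $\bar x=0$. Otherwise, apply the claim with $v=r$, $\tau=D=K$ and $a=f(W_K)=h_r(K,K)$. By (ii), $Y(\bar x)\subseteq W_K$. Inequality (6) follows from (iii) when $t<K$, and from (i) and Lemma 2(a) when $t=K$.

The recursion visits each node at most once. A visit evaluates (7) over a subtree for at most $K+1$ values of $t$, with at most two values of $D$. This takes $O((m+n)^2)$ operations. □

### 3.5. The factor two

**Theorem 1.** *Suppose that the sets are nested.*

*(a) $P\subseteq R\subseteq P_2$.*

*(b) For any rational $p,d\ge0$, a 2-certificate that lists at most $m+n$ tree pack inequalities can be computed in $O((m+n)^3)$ arithmetic operations. Moreover, 2-separation can be performed in polynomial time using only tree pack inequalities.*

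*(c) For every $\alpha<2$, there is a nested instance with $R\not\subseteq P_\alpha$.*

**Proof.** We start with (b). As in Carnes and Shmoys [4], we build a dual solution by sweeping through the unit profits. Put $W_0=\emptyset$ and $\lambda_0=\max_jp_j$. At step $t=0,1,\dots$, let $z_t\ge0$ be the largest number such that

$$\lambda_t-z_t\ge0,\qquad\lambda_t-z_t\ge p_j\quad(j\in N\setminus W_t),\qquad\sum_{l=0}^tz_l\gamma_i(W_l)\le2d_i\quad(i\in M\setminus W_t).$$

Put $\lambda_{t+1}=\lambda_t-z_t$. If $\lambda_{t+1}=0$, stop with $K=t$. Otherwise, choose a node whose constraint prevents $z_t$ from being larger, and add it to $W_t$ to form $W_{t+1}$. Clearly $K\le m+n$.

A variable that first appears in $W_t$ has $p_j=\lambda_t=z_t+\dots+z_K$. A variable that never appears has $p_j=0$. Also, $\gamma_i(W_t)=0$ once $i\in W_t$. Therefore

$$p\cdot x=\sum_{t=0}^Kz_t\,x(W_t\cap N)\ \text{ for all }x,\qquad\sum_{t=0}^Kz_t\gamma_i(W_t)\le2d_i\quad(i\in M),\tag{9}$$

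and the last inequality is an equation for $i\in W_K$.

Let $Z=\sum_tz_tf(W_t)$. Add the inequalities (5) for $W_0,\dots,W_K$ with multipliers $z_t$, noting that the first reads $0\le0$. By (9), any non-negative point satisfying them has

$$p\cdot x-2\,d\cdot y\le Z.$$

Next, take $\bar x$ from Lemma 3, and let $\bar y$ be the incidence vector of $Y(\bar x)$. Add the inequalities (6) with the same multipliers. Since $Y(\bar x)\subseteq W_K$, we obtain

$$p\cdot\bar x\ \ge\ Z+\frac12\sum_{i\in Y(\bar x)}2d_i\ =\ Z+d\cdot\bar y.$$

These two bounds give (3) with $\alpha=2$.

Each step of the sweep takes $O(m+n)$ operations, so Lemma 3 dominates the running time. The $z_t$ solve a non-singular triangular system whose entries have polynomial size, so they have polynomial size too. The statement on separation now follows from Lemma 1.

For (a), the first inclusion is Proposition 2. The set $R$ is a rational polytope. Applied to a vertex of $R$, the separation algorithm cannot find a violated tree pack inequality, so the vertex lies in $P_2$. Since $P_2$ is convex, $R\subseteq P_2$.

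For (c), take $n\ge3$ singletons of capacity $n-1$ inside a root of capacity $n$. Let $x_j=1$ and $y_j=1/(n-1)$ for each $j$, and let $y_r=1$. To check (5) at this point we may assume $r\in W$, because $y_r=1$. Suppose that $W$ contains $t$ variables, and that it contains the singleton sets of exactly $l$ of them. The left-hand side of (5) is $t$. The right-hand side is

* $t$, if $l=0$;
* $n-1+(t-1)/(n-1)$, if $l=1$;
* $n$, if $l\ge2$.

So the point lies in $R$. However, every point of $F$ with $x(N)=n$ opens at least two singletons. Hence their $y$ values sum to at least 2 throughout the face $x(N)=n$ of $P$. Membership of $P_\alpha$ therefore requires $\alpha\ge2-2/n$. □

Because $x$ is left unchanged, the guarantee survives arbitrary side constraints on the continuous variables.

**Corollary 1.** *Suppose that the sets are nested. For any polyhedron $C\subseteq\mathbb R^N$, any $c\in\mathbb R^N$ and any $d\ge0$,*

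$$\min\{c\cdot x+d\cdot y:(x,y)\in P,\ x\in C\}\ \le\ \min\{c\cdot x+2\,d\cdot y:(x,y)\in R,\ x\in C\}.$$

**Proof.** Map $(x,y)$ to $(x,\min\{1,2y\})$ and use Theorem 1(a). □

Thus, when $c\ge0$, tree pack inequalities give at least half of the lower bound obtainable from *all* valid inequalities for $P$. When the side constraint is a single demand, we can compare with the integer optimum itself.

**Corollary 2.** *Suppose that the sets are nested, that $c,d\ge0$ are rational, and that the problem*

$$\min\{c\cdot x+d\cdot y:\ (x,y)\in F,\ x(N)=u_r\}\tag{10}$$

*is feasible. In $O((m+n)^3)$ arithmetic operations, one can find a solution whose cost is at most $c\cdot x+2\,d\cdot y$ for every $(x,y)\in R$ with $x(N)=u_r$. In particular, replacing $F$ by $R$ in (10) gives an LP with integrality gap at most two.*

**Proof.** Choose $\Lambda>2\big(u_r\max_jc_j+2\sum_id_i\big)$, and apply Theorem 1(b) with $p_j=\Lambda-c_j$. For $(x,y)$ as in the statement, (3) becomes

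$$\Lambda\big(u_r-\bar x(N)\big)+c\cdot\bar x+d\cdot\bar y\ \le\ c\cdot x+2\,d\cdot y\ <\ \Lambda/2.$$

Since $2\bar x$ is integral, this forces $\bar x(N)=u_r$, and the cost bound follows. □

Problem (10) contains several classical problems. With singletons and a root, it is single-demand facility location, which includes minimum knapsack. Adding the sets $\{t,\dots,n\}$, with the remaining demands as capacities, gives single-item capacitated lot-sizing with linear holding costs.

It also contains the precedence-constrained minimum knapsack problem in which each item has at most one immediate prerequisite. An item's weight becomes the capacity of a free singleton. Its cost becomes the charge on a set, of capacity $u_r$, consisting of the item and all items that require it. For these orders, Corollary 2 replaces the width in the bound of [16] by two.

### 3.6. An approximation scheme

If the inequalities need not have a closed form, the factor can be brought arbitrarily close to one.

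**Theorem 2.** *Suppose that the sets are nested, and let $\epsilon>0$ be rational. For any rational $p,d\ge0$, one can find an integral $(\bar x,\bar y)\in F$ with*

$$p\cdot\bar x-d\cdot\bar y\ \ge\ \max\{p\cdot x-(1+\epsilon)\,d\cdot y:\ (x,y)\in P\}$$

*in time polynomial in the input size and $1/\epsilon$. The same holds for the running time of $(1+\epsilon)$-separation.*

As in [9,10], we use a dynamic programme that keeps one state for each rounded value. Net profit is unsuitable for rounding, since it need not be monotone in the total flow and can be far larger than the charges. We round instead the shortfall relative to the problem without charges.

Let $Q_v$ be the set of integral flows at $v$, and write $|x|$ for the sum of the entries of $x$. For each attainable integer $a$, let

$$U_v(a)=\max\{p\cdot x:\ x\in Q_v,\ |x|=a\}.$$

This can be computed by linear programming, as the incidence matrix of a nested family is totally unimodular. For $x\in Q_v$, define the *charge*, *loss* and *regret* by

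$$d(x)=\sum_{i\in Y(x)}d_i,\qquad\ell_v(x)=U_v(|x|)-p\cdot x,\qquad\rho_v(x)=\ell_v(x)+d(x).$$

All three are non-negative.

Fix an ordering of the variables by non-decreasing profit. For an integral vector $x\ge0$ and an integer $0\le a\le|x|$, let $x[a]$ be obtained by reducing the entries of $x$ towards zero, in this order, until their sum is $a$. Then $x[a]$ has maximum profit among the vectors $0\le x'\le x$ with $|x'|=a$.

**Lemma 4.** *The function $U_v$ is non-decreasing. Also, $\ell_v(x[a])\le\ell_v(x)$ for every $x\in Q_v$ and every integer $0\le a\le|x|$.*

**Proof.** Let $w,x\in Q_v$ with $|w|<|x|$. Descend from $v$, always moving to a child $k$ with $w(S_k)<x(S_k)$. We reach a leaf $j$ with $w_j<x_j$, and increasing $w_j$ by one keeps $w$ in $Q_v$. As $p\ge0$, this proves the first statement.

Now let $w$ attain $U_v(a)$, and repeat this augmentation $|x|-a$ times. We obtain a vector $\Delta$ with $0\le\Delta\le x$, $|\Delta|=|x|-a$ and $w+\Delta\in Q_v$. Thus $p\cdot\Delta\le U_v(|x|)-U_v(a)$. Since $p\cdot x[a]\ge p\cdot(x-\Delta)$, the second statement follows. □

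**Lemma 5.** *If $0\le d_i\le\delta$ for all $i$, then $p\cdot x-d(x)$ can be maximised over $Q_r$ to within $\epsilon\delta$, in time polynomial in the input size and $1/\epsilon$.*

**Proof.** If $\delta=0$, this is a linear programme, so assume $\delta>0$. Insert sets with capacity $u_r$ and no charge until every node has at most two children. Let $\nu_v=|V_v|$ in the new tree, so that $\nu_r=O(m+n)$. Put $\eta=\epsilon\delta/\nu_r$ and $\bar q=\lceil m\delta/\eta\rceil+\nu_r$.

We construct lists $L_v\subseteq Q_v$ from the leaves upwards. The list of a leaf contains only the flow of value $u_r$. At a node $i\in M$, consider every concatenation $w$ of one member from the list of each child. The *candidates* are the vectors $w[a]$ with $0\le a\le\min\{u_i,|w|\}$. For each $q=0,\dots,\bar q$, put into $L_i$ a candidate of largest total flow among those with regret at most $q\eta$. The zero vector always qualifies.

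For fixed $w$, Lemma 4 and the monotonicity of $d(\cdot)$ show that $\rho_i(w[a])$ is non-decreasing in $a$. So $L_i$ can be found by binary search on $a$, for each $q$ and each of the at most $(\bar q+1)^2$ choices of $w$. This takes polynomial time.

We claim that, for every $x\in Q_v$ with $\rho_v(x)\le m\delta$, some $x'\in L_v$ satisfies

$$|x'|\ge|x|,\qquad\rho_v(x')\le\rho_v(x)+\nu_v\eta.\tag{11}$$

This is clear for leaves and for $x=0$. Otherwise, let $v=i\in M$ and $a=|x|$. Let $x^k$ be the restriction of $x$ to the child $k$, and let $a_k=|x^k|$. The number $\Gamma=U_i(a)-\sum_kU_k(a_k)$ is non-negative, because maximisers for the children concatenate to a member of $Q_i$. We have

$$\rho_i(x)=\Gamma+d_i+\sum_k\rho_k(x^k).$$

Hence $\rho_k(x^k)\le m\delta$, and induction supplies $w^k\in L_k$ satisfying (11) for $x^k$. Let $w$ be their concatenation. By Lemma 4,

$$p\cdot w[a]\ \ge\ \sum_kp\cdot w^k[a_k]\ \ge\ \sum_k\big(U_k(a_k)-\ell_k(w^k)\big).$$

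Also, $d(w[a])\le d_i+\sum_kd(w^k)$. Therefore

$$\rho_i(w[a])\ \le\ \Gamma+d_i+\sum_k\rho_k(w^k)\ \le\ \rho_i(x)+(\nu_i-1)\eta.$$

The member of $L_i$ chosen for $q=\lceil\rho_i(x)/\eta\rceil+\nu_i-1\le\bar q$ then satisfies (11).

Finally, let $x$ maximise $p\cdot x-d(x)=U_r(|x|)-\rho_r(x)$ over $Q_r$. A vector attaining $U_r(|x|)$ has regret at most $m\delta$, so $\rho_r(x)\le m\delta$. By (11) and the monotonicity of $U_r$, some member of $L_r$ is within $\nu_r\eta=\epsilon\delta$ of the optimum. □

**Proof of Theorem 2.** For each $\delta\in\{0\}\cup\{d_i:i\in M\}$, delete all variables that lie in a set with charge above $\delta$, and delete the sets that become empty. Apply Lemma 5 to what remains, taking $x=0$ if nothing does. Let $\bar x$ be the best vector found, and $\bar y$ the incidence vector of $Y(\bar x)$.

Let $(x^*,y^*)\in F$ maximise $p\cdot x-(1+\epsilon)\,d\cdot y$. By total unimodularity, we may take $x^*$ integral. Let $\delta$ be the largest charge incurred by $y^*$, or 0 if there is none. Then $x^*$ is feasible in the run for $\delta$, and $\delta\le d\cdot y^*$. Hence

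$$p\cdot\bar x-d\cdot\bar y\ \ge\ p\cdot x^*-d\cdot y^*-\epsilon\delta\ \ge\ p\cdot x^*-(1+\epsilon)\,d\cdot y^*.$$

It follows that (3), with $\alpha=1+\epsilon$, is itself valid for $P$. Together with $(\bar x,\bar y)$ it forms a certificate, and Lemma 1 applies. □

## 4. The general case

The polynomial-time guarantees break down as soon as two partitions of the variables are overlaid.

**Proposition 3.** *Unless $\mathcal P=\mathcal{NP}$, there is no constant $\alpha$ for which $\alpha$-separation can be performed in polynomial time. This holds even if the sets form two partitions of $N$.*

**Proof.** Consider an instance of SET COVER, with ground set $E$ and non-empty subsets $C_1,\dots,C_l$ whose union is $E$. For any constant $\alpha$, it is $\mathcal{NP}$-hard to distinguish instances having a cover of size at most a given $k$ from those having no cover of size at most $\alpha k$ [18].

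Introduce a variable $x_{et}$ whenever $e\in C_t$. For each $e$, its variables form a set with capacity 1 and charge 0. For each $t$, its variables form a set with capacity $|C_t|$ and charge 1. Then $x(N)\le|E|$ is valid for $P$. The minimum of $d\cdot y$ over the face $x(N)=|E|$ is the size of a smallest cover.

Apply the ellipsoid method to the polytope

$$\{(x,y)\in P:\ x(N)=|E|,\ d\cdot y\le k\}.$$

At each query, first check membership of $B$ and the two explicit constraints, and then call the $\alpha$-separation algorithm. If it ever reports membership of $P_\alpha$, there is a cover of size at most $\alpha k$. If it never does, the polytope is proved empty, and there is no cover of size at most $k$. This distinguishes the two cases. □

Two questions about the nested case remain open. The first is whether 2-separation of tree pack inequalities can be done combinatorially, without the ellipsoid method. The second is what factor is achieved by the family of *all* valid inequalities whose coefficients on $x$ are zero or one. Theorem 1 shows that it is at most two.
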